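\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assum}{Assumption}
\newtheorem*{SVC}{Problem (SVC)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\Kc}{\mathscr{K}_{\mathrm{c}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\sB}{\mathsf{B}}
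\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator*{\esssup}{ess\,sup}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Linear-quadratic stochastic Volterra controls beyond square integrable drift kernels: Optimal strategies and an open-loop criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear-quadratic control of stochastic Volterra integral equations with deterministic coefficients, indefinite weights and no terminal cost. For square integrable drift kernels, Hamaguchi and Wang characterized causal feedback optimal strategies and uniform convexity by a Riccati--Volterra equation. Keeping their assumption on the diffusion kernels, we prove both characterizations whenever the moduli of the drift kernels define compact operators on $L^2$. This covers all integrable convolution kernels in the drift, hence fractional drifts of every positive order. We also show that regular solvability of the Riccati--Volterra equation is equivalent to the existence of open-loop optimal controls, for the homogeneous problem, whose means obey a pointwise bound. Finally, we construct a uniformly convex problem whose drift operator is compact and has bounded modulus, but which has no optimal feedback.
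\end{abstract}

\noindent\textbf{Keywords:} Linear-quadratic control; weakly singular kernel; causal feedback; Riccati--Volterra equation.

\noindent\textbf{2020 Mathematics Subject Classification:} 93E20; 49N10; 60H20; 45D05.

\section{Introduction}

In a linear-quadratic (LQ) control problem with memory, a quadratic cost is minimized along the solutions of a linear integral equation. Our state equation is the stochastic Volterra integral equation (SVIE)
\begin{equation}\label{state}
X(t)=x(t)+\int_{t_0}^t\{F(t,s)z(s)+b(t,s)\}\dd s+\int_{t_0}^t\{G(t,s)z(s)+\sigma(t,s)\}\dd W(s)
\end{equation}
on $(t_0,T)$. The column $z=(X,u)$ consists of the state and the control. The drift kernel $F=(A,B)$, the diffusion kernel $G=(C,D)$ and the free term $x$ are deterministic. The cost is
\begin{equation}\label{cost}
J(t_0,x;u)=\E\int_{t_0}^T\{\la M_0z,z\ra+2\la\psi_0,z\ra\}\dd t,\qquad
M_0=\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix},\quad\psi_0=\begin{pmatrix}q\\\rho\end{pmatrix}.
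\end{equation}
The weight $M_0$ is deterministic and may be indefinite, while $b,\sigma,q,\rho$ are adapted processes.

For stochastic differential equations, optimal feedbacks are described by regular solutions of a Riccati equation, and uniform convexity of the cost by strongly regular solutions. Open-loop optimal controls may exist when no optimal feedback does; see Sun, Li and Yong \cite{SLY}. For Volterra equations the current state carries too little information. Building on the causal projections of Pritchard and You \cite{PY}, Hamaguchi and Wang \cite{HW1,HW2} therefore use the forward state
\begin{equation}\label{forward}
\Theta(s,t)=x(s)+\int_{t_0}^t\{F(s,r)z(r)+b(s,r)\}\dd r+\int_{t_0}^t\{G(s,r)z(r)+\sigma(s,r)\}\dd W(r),
\end{equation}
where $t_0\le t\le s<T$, and causal feedbacks of the form
\begin{equation}\label{feedback}
u(t)=\Xi(t)X(t)+\int_t^T\Gamma(s,t)\Theta(s,t)\dd s+v(t).
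\end{equation}
Their main results \cite[Theorems 5.3 and 6.5]{HW2} carry both descriptions over to SVIEs by means of a Riccati--Volterra equation. They require $A$ and $B$ to be square integrable.

To our knowledge, this is still the weakest hypothesis on the drift under which such a theory is available. Abi Jaber, Miller and Pham \cite{AMP} treat square integrable convolution kernels which are Laplace transforms, and Wang, Yong and Zhou \cite{WYZ} treat differentiable kernels. Gong and Wang \cite{GW} add a terminal cost and more general strategies, for bounded kernels. In the deterministic fractional case, Han, Lin and Yong \cite{HLY} assume an order larger than $1/2$, as their terminal cost requires; see also \cite{Go}. Bolli and de Feo \cite{BF} allow non-quadratic costs, for additive noise and completely monotone kernels.

In \eqref{state}, however, only the It\^o integral calls for square integrability. The problem makes sense for the drift kernel $(t-s)^{\alpha-1}$ with any $\alpha>0$. The difficulty for $\alpha\le1/2$ is that the columns $F(\cdot,t)$ lie outside the state space $L^2(t,T)$. The monotone iteration of \cite{HW2} passes to the limit by applying strongly convergent operators to these columns, so it no longer applies. Moreover, the optimal gain $\Gamma$ need not be square integrable (Remark \ref{rem:frac}).

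With the hypotheses of \cite{HW2} on all data other than $A$ and $B$, we obtain three results.
\begin{itemize}
\item[(i)] Both main theorems of \cite{HW2} hold as soon as the kernels $|A|$ and $|B|$ define compact operators on $L^2(0,T)$. The Riccati solution and the gain are taken in the same class of kernels as the drift. The square integrable class gives back the results of \cite{HW2}. See Theorems \ref{th:main} and \ref{th:strong}.
\item[(ii)] Under the same hypothesis, a regular solution exists if and only if the homogeneous problem has open-loop optimal controls with
\[
|\E u(t)|\le c|x(t)|+\int_{t_0}^Th(t,s)|x(s)|\dd s,
\]
where the constant $c$ and the kernel $h$, of the given class, do not depend on $(t_0,x)$. These controls need not be unique or linear in $x$. This criterion appears to be new even for bounded kernels. See Theorem \ref{th:main}.
\item[(iii)] Compactness of $|B|$ cannot be weakened to compactness of $B$ together with boundedness of $|B|$. We give a scalar deterministic example with $Q=R=1$ in which the value is not absolutely continuous in $t_0$ and no feedback law is optimal. See Theorem \ref{th:counter}.
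\end{itemize}
We do not treat terminal costs, since $X(T)$ need not be defined for our kernels.

The framework, the It\^o formula, the duality principle and the completion of squares are those of \cite{HW1,HW2}; we prove the extensions that we need. The Riccati solution is constructed differently, without Lyapunov--Volterra equations. A chaos expansion reduces the problem to a deterministic one with a modified weight, and pointwise estimates then show that the value operator has an absolutely continuous kernel. Chaos expansions of linear SVIEs appear in \cite{Ha}. Reading a Riccati solution off the value is a familiar device, used for instance in \cite{SXY}. Kernels with bounded modulus are studied in \cite[Chapter 9]{GLS}. Deterministic feedback synthesis is related to the Volterra factorization of Gohberg and Krein \cite{GK}; see \cite{Mi}. The mechanism behind (iii) comes from the work of Andersen \cite{An} and Larson \cite{La} on nest algebras.

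Section \ref{sec:problem} sets up the problem, and Section \ref{sec:prelim} collects the tools. The deterministic reduction is in Section \ref{sec:reduction}. Sections \ref{sec:main} and \ref{sec:strong} treat regular and strongly regular solutions. Section \ref{sec:counter} gives the counterexample, which rests on a lemma proved in the Appendix.

\subsection*{Notation}

Fix $T<\infty$ and a one-dimensional Brownian motion $W$ with augmented filtration $\bF=(\cF_t)$. States lie in $\R^d$ and controls in $\R^\ell$. We write $|\cdot|$ for Euclidean norms and the induced matrix norms, $M^\dagger$ for the Moore--Penrose pseudoinverse, and $\|\cdot\|$ for Hilbert space and operator norms. Functions on $(t,T)$ and on $\triangle=\{(s,t):0<t<s<T\}$ are extended by zero, and $\pi_t$ is multiplication by $1_{(t,T)}$. Put
\[
H_t=L^2(t,T;\R^d),\qquad U_t=L^2(t,T;\R^\ell),\qquad\cU_t=L^2_\bF(t,T;\R^\ell),
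\]
where $L^2_\bF$ denotes square integrable progressively measurable processes.

For $p=1,2$, the space $L^{2,p}_\bF$ consists of the measurable $\R^d$-valued processes $\xi$ on $\triangle$ which are progressively measurable in the second variable and satisfy $\E\int_0^T\|\xi(s,\cdot)\|^2_{L^p(0,s)}\dd s<\infty$. Replacing $L^p(0,s)$ by $C([0,s])$ gives $L^{2,\mathrm c}_\bF$. We write $\xi_t$ for the function $\xi(\cdot,t)$ on $(t,T)$. Stochastic integrals with a parameter are taken in jointly measurable versions.

A \emph{kernel} is a measurable function $K$ on $(0,T)^2$, identified with the operator $f\mapsto\int_0^TK(\cdot,s)f(s)\dd s$. Thus $KL$ is a composition and $K^*(t,s)=K(s,t)^\top$. The \emph{modulus} $|K|$ is the kernel $|K(t,s)|$, and $K_{[n]}=K1_{\{|K|>n\}}$. The constant kernel is $\mathbf 1$. A \emph{Volterra kernel} vanishes off $\triangle$. For such a kernel and an interval $I$, set
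\[
e_I(K)=\esssup_{t\in I}\Bigl(\int_I|K(s,t)|^2\dd s\Bigr)^{1/2}.
\]
As in \cite{HW2}, $K\in\mathscr L^2$ means that $e_{(0,T)}(K)<\infty$ and that, for each $\ep>0$, $(0,T)$ has a finite partition into intervals $I$ with $e_I(K)<\ep$.

\section{LQ stochastic Volterra control problems and kernel classes}\label{sec:problem}

Let $\Kc$ be the set of scalar kernels whose modulus is a compact operator on $L^2(0,T)$. To keep track of finer information we also use subclasses.

\begin{defi}
A linear space $\K\subset\Kc$ is \emph{admissible} if the following hold.
\begin{itemize}
\item[(K1)] $\mathbf 1\in\K$, and $L\in\K$ whenever $|L|\le|K|$ for some $K\in\K$.
\item[(K2)] If $K,L\in\K$, then $K^*\in\K$ and $KL\in\K$.
\item[(K3)] If $0\le h\in\K$, then $\sum_{k\ge1}(h_{[n]})^k\in\K$ for some $n$.
\end{itemize}
A matrix kernel belongs to $\K$ if its entries do.
\end{defi}

\begin{lemm}\label{le:classes}
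Every $K\in\Kc$ is a compact operator. If $0\le h\in\Kc$, then $\|h_{[n]}\|\to0$ as $n\to\infty$, and $\|1_Ih\|\to0$ as the length of the interval $I$ tends to zero. The following spaces are admissible:
\begin{gather*}
\Kc,\qquad\K_{\rm HS}=L^2((0,T)^2),\\
\K_{\rm conv}=\{K:|K(t,s)|\le k(t-s)\text{ for some }k\in L^1(\R)\},\\
\K_\alpha=\{K:|K(t,s)|\le c|t-s|^{\alpha-1}\text{ for some }c\},\qquad0<\alpha<1.
\end{gather*}
\end{lemm}

\begin{proof}
The Dodds--Fremlin theorem \cite{DF} says in particular that, if $0\le K\le L$ are kernels and $L$ is compact on $L^2$, then so is $K$. Hence $\Kc$ is a linear space of compact operators satisfying (K1) and (K2).

Suppose that $\|h_{[n]}\|>\ep>0$ for all $n$. Choose nonnegative unit vectors $f_n,g_n$ with $\la h_{[n]}f_n,g_n\ra\ge\ep$, and let $f,g$ be their weak limits along a subsequence. Since $h_{[m]}$ is compact and dominates $h_{[n]}$ for $n\ge m$, we get $\la h_{[m]}f,g\ra\ge\ep$ for every $m$. This contradicts dominated convergence, so $\|h_{[n]}\|\downarrow0$. The second limit follows from $\|1_Ih\|\le n\sqrt{T|I|}+\|h_{[n]}\|$.

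Hilbert--Schmidt operators and $L^1$ convolutions on a bounded interval are compact. Properties (K1) and (K2) are clear for $\K_{\rm HS}$ and $\K_{\rm conv}$. For the first three spaces, (K3) holds as soon as $\|h_{[n]}\|$, $\|h_{[n]}\|_{L^2}$ or $\|k1_{\{k>n\}}\|_{L^1}$, respectively, is less than one.

The space $\K_\alpha$ is closed under composition because $\max(|t-r|,|r-s|)\ge|t-s|/2$. Let $0\le h\in\K_\alpha$ and take $g=h_{[n]}$ with $\|g\|<1$. By Young's inequality some power $g^m$ is a bounded kernel. Then so is $\sum_{k\ge2m}g^k=g^m(I-g)^{-1}g^m$, which gives (K3).
\end{proof}

The next hypothesis is in force until the end of Section \ref{sec:strong}.

\begin{assum}\label{as}
$\K$ is admissible, and $A,B$ are Volterra kernels in $\K$. Moreover $C,D\in\mathscr L^2$, the weight $M_0$ is bounded, measurable and symmetric, $b\in L^{2,1}_\bF$, $\sigma\in L^{2,2}_\bF$ and $\psi_0\in L^2_\bF(0,T;\R^{d+\ell})$.
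\end{assum}

An \emph{input} is a pair $(t_0,x)$ with $0\le t_0<T$ and $x\in H_{t_0}$. A \emph{causal feedback strategy} is a triple $(\Xi,\Gamma,v)$, where $\Xi\in L^\infty(0,T;\R^{\ell\times d})$, $\Gamma\in\K$ is an $\R^{\ell\times d}$-valued Volterra kernel, and $v\in\cU_0$.

\begin{theo}\label{th:closed}
For every strategy and every input, the system \eqref{state}, \eqref{forward}, \eqref{feedback} has a unique solution $z\in L^2_\bF(t_0,T;\R^{d+\ell})$. It is a bounded linear function of $(x,b,\sigma,v)$, and $\sup_t|\Theta(\cdot,t)|\in L^2(\Omega\times(t_0,T))$.
\end{theo}

\begin{proof}
For $z\in L^2_\bF(0,T;\R^{d+\ell})$, let $\Theta[z]$ be given by \eqref{forward} with $t_0=0$ and $x=b=\sigma=0$. The map $z\mapsto\Theta[z]\in L^{2,\mathrm c}_\bF$ is bounded, by the boundedness of $|F|$ and Doob's inequality. So is the map $\Lambda:L^{2,\mathrm c}_\bF\to L^2_\bF$ given by
\[
(\Lambda\Theta)(t)=\Bigl(\Theta(t,t),\ \Xi(t)\Theta(t,t)+\int_t^T\Gamma(s,t)\Theta(s,t)\dd s\Bigr).
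\]
Put $\cT z=\Lambda\Theta[z]$. The system reads $z=z^0+\cT z$, where $z^0$ vanishes on $(0,t_0)$ and is a bounded linear function of $(x,b,\sigma,v)$. The operator $\cT$ leaves every $L^2_\bF(t,T)$ invariant. For an interval $I$,
\[
\|1_I\cT1_I\|\le c\bigl(\|1_I|F|\|+e_I(G)+\|1_I|\Gamma|^*\|\bigr),
\]
with $c$ independent of $I$. By Lemma \ref{le:classes}, there is a finite partition for which $\cT$ is block triangular with diagonal blocks of norm less than one. Its spectral radius is therefore less than one, and $z=\sum_{k\ge0}\cT^kz^0$.
\end{proof}

The control $u$ obtained in this way is the \emph{outcome} of the strategy. The case $\Xi=\Gamma=0$ shows that \eqref{state} is well posed for each $u\in\cU_{t_0}$. Consequently, for fixed $\Xi,\Gamma$ and a fixed input, the map
\begin{equation}\label{w}
u\longmapsto w,\qquad w(t)=u(t)-\Xi(t)X(t)-\int_t^T\Gamma(s,t)\Theta(s,t)\dd s,
\end{equation}
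is an affine homeomorphism of $\cU_{t_0}$.

\begin{SVC}
Given an input $(t_0,x)$, attain the infimum $V(t_0,x)=\inf_{u\in\cU_{t_0}}J(t_0,x;u)$.
\end{SVC}

A minimizer is an \emph{open-loop optimal control}. A strategy is \emph{optimal} if its outcome is a minimizer at every input. This agrees with the definition in \cite{HW2}, since every control $u$ is the outcome of $(0,0,u)$. When $b,\sigma,\psi_0$ vanish we write (SVC)$^0$, $J^0$ and $V^0$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Majorants and inverses}

A \emph{majorant} is an operator $\gamma=cI+h$ with $c\ge0$ and $0\le h\in\K$. Sums, products and adjoints of majorants are majorants. Below, $m+K$ denotes the sum of multiplication by a measurable matrix function $m$ and a matrix kernel $K$. Parts (a) and (b) of the next lemma are classical in substance, and (c) uses the usual splitting of a kernel into a small part and a bounded part.

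\begin{lemm}\label{le:maj}
Let $\gamma=cI+h$ be a majorant.
\begin{itemize}
\item[(a)] Suppose that $K(t,\cdot)\in L^1$ for a.e.\ $t$ and $|(m+K)f|\le\gamma|f|$ for all bounded $f$. Then $|m|\le c$ and $|K|\le h$ a.e.
\item[(b)] A linear operator $\cO$ with $|\cO f|\le\gamma|f|$ for all $f\in L^2$ has a unique representation $m+K$ with $|m|\le c$ and $|K|\le h$.
\item[(c)] Let $\cN=m+N$, with $m,m^{-1}$ bounded and $N\in\K$. Suppose that the operators $\cN_t=\pi_t\cN\pi_t$ on $L^2(t,T)$, $0\le t<T$, have uniformly bounded inverses. Then $|\cN_t^{-1}f|\le\gamma'|f|$ for a majorant $\gamma'$ independent of $t$ and $f$.
\item[(d)] If $K\in\K$ is a square Volterra kernel, then $(I-K)^{-1}$ exists, leaves each $L^2(t,T)$ invariant, and belongs to $I+\K$.
\end{itemize}
\end{lemm}

\begin{proof}
(a) For $t$ outside one null set, the inequality holds for all $f=1_Ie$, with $I$ a rational interval and $e$ a rational vector. Shrinking $I$ to $t$ gives the first bound. Dividing by $|I|$ and shrinking $I$ to a Lebesgue point $s\ne t$ gives the second.

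(b) Consider one entry of $\cO$. Let $\nu$ be the finite measure $c\dd t\,\delta_t(\mathrm ds)+h(t,s)\dd t\dd s$. The map $1_{E_1\times E_2}\mapsto\la\cO1_{E_2},1_{E_1}\ra$ extends linearly to a functional of norm at most one on $L^1(\nu)$, so it has a bounded density. The parts of this density on and off the diagonal give $m$ and $K$. The bounds and the uniqueness follow from (a).

(c) After multiplying by $m^{-1}$ we may take $m=I$. Choose $n$ so large that $g=|N|_{[n]}$ has norm less than one and $\gamma_0=\sum_{k\ge0}g^k$ is a majorant. On $L^2(t,T)$ put $Y=(I+\pi_tN_{[n]})^{-1}$ and $N'=\pi_t(N-N_{[n]})$. Then $|Yf|\le\gamma_0|f|$ and
\[
\cN_t^{-1}=Y-Y(N'-N'\cN_t^{-1}N')Y.
\]
The kernel $N'$ is bounded by $n$. Hence the operator in parentheses maps $L^1$ to $L^\infty$, with norm at most some $c'$ independent of $t$. Take $\gamma'=\gamma_0+c'\gamma_0\mathbf 1\gamma_0$.

(d) As in Theorem \ref{th:closed}, the spectral radius of $K$ is less than one. This gives the first two claims, and shows that (c) applies to $I-K$. By (b), $(I-K)^{-1}=m+L$ with $m$ bounded and $L\in\K$. Thus $(I-K)^{-1}-I=K(m+L)\in\K$.
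\end{proof}

\subsection{Backward equations and duality}

Fix $\Xi,\Gamma$ as in a strategy, $\chi\in L^{2,1}_\bF$ and $\psi\in L^2_\bF(0,T;\R^{d+\ell})$. We write the Type-II extended backward SVIE of \cite{HW1} with an auxiliary unknown $y=(a,\kappa)$, taking values in $\R^d\times\R^\ell$:
\begin{align}
\eta(s,t)&=a(s)+\Xi(s)^\top\kappa(s)+\int_t^s\{\chi(s,r)+\Gamma(s,r)^\top\kappa(r)\}\dd r-\int_t^s\zeta(s,r)\dd W(r),\label{back1}\\
y(t)&=\psi(t)+\int_t^T\{F(s,t)^\top\eta(s,t)+G(s,t)^\top\zeta(s,t)\}\dd s.\label{back2}
\end{align}

\begin{lemm}\label{le:dual}
This system has a unique solution $(\eta,\zeta,y)\in L^{2,\mathrm c}_\bF\times L^{2,2}_\bF\times L^2_\bF$. For every input and control, with $w$ as in \eqref{w},
\[
\E\int_{t_0}^T\Bigl\{\la\psi,z\ra+\int_t^T\la\chi,\Theta\ra(s,t)\dd s\Bigr\}\dd t=\mathfrak l(t_0,x)+\E\int_{t_0}^T\la\kappa,w\ra\dd t,
\]
where
\[
\mathfrak l(t_0,x)=\int_{t_0}^T\la\E\eta(s,t_0),x(s)\ra\dd s+\E\int_{t_0}^T\!\!\int_t^T\{\la\eta,b\ra+\la\zeta,\sigma\ra\}(s,t)\dd s\dd t.
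\]
\end{lemm}

\begin{proof}
Let $y\in L^2_\bF$ be arbitrary. Since $|\Gamma||\kappa|$ is square integrable, martingale representation for each $s$ gives a unique solution $(\eta,\zeta)$ of \eqref{back1} in the stated spaces. Denote the integral in \eqref{back2} by $\mathcal Y(y,\chi)$. It lies in $L^2_\bF$ and is linear in $(y,\chi)$.

Take any $z\in L^2_\bF(t_0,T;\R^{d+\ell})$ and define $\Theta$ by \eqref{forward}. Apply It\^o's formula to $\la\eta(s,\cdot),\Theta(s,\cdot)\ra$ on $[t_0,s]$ and integrate in $s$. All integrals converge absolutely because $|F|$ and $|\Gamma|$ are bounded operators, and we obtain
\[
\E\int_{t_0}^T\Bigl\{\la y,\Lambda\Theta\ra+\int_t^T\la\chi,\Theta\ra(s,t)\dd s\Bigr\}\dd t=\mathfrak l(t_0,x)+\E\int_{t_0}^T\la\mathcal Y(y,\chi),z\ra\dd t.
\]
For $t_0=0$ and $x=b=\sigma=\chi=0$ this says that $\mathcal Y(y,0)=\cT^*y$. So \eqref{back2} is the equation $(I-\cT^*)y=\psi+\mathcal Y(0,\chi)$, which has a unique solution. For this solution $\mathcal Y(y,\chi)=y-\psi$. If $z$ satisfies \eqref{state}, then $z-\Lambda\Theta=(0,w)$, and the formula follows.
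\end{proof}

\subsection{Quadratic functionals}

\begin{defi}\label{def:Pi}
$\Pi_\K$ is the set of pairs $P=(P^{(1)},P^{(2)})$ of measurable $\R^{d\times d}$-valued functions with the following properties. The function $P^{(1)}$ on $(0,T)$ is bounded and symmetric. For a.e.\ $(s_1,s_2)$, the function $t\mapsto P^{(2)}(s_1,s_2,t)=P^{(2)}(s_2,s_1,t)^\top$ is absolutely continuous on $[0,s_1\wedge s_2]$, with derivative $\dot P^{(2)}$. Finally, the kernel
\[
P^\sharp(s_1,s_2)=|P^{(2)}(s_1,s_2,s_1\wedge s_2)|+\int_0^{s_1\wedge s_2}|\dot P^{(2)}(s_1,s_2,t)|\dd t
\]
belongs to $\K$.
\end{defi}

For $\K=\K_{\rm HS}$ this is the space $\Pi(0,T)$ of \cite{HW2}. Since $|P^{(2)}(\cdot,\cdot,t)|\le P^\sharp$, the operators $\cP^t=P^{(1)}+P^{(2)}(\cdot,\cdot,t)$ on $H_t$ are self-adjoint and uniformly bounded. Following \cite{HW1}, put
\[
(P\rtimes f)(s,t)=P^{(1)}(s)f(s,t)+\int_t^TP^{(2)}(s,r,t)f(r,t)\dd r,\qquad(s,t)\in\triangle.
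\]
The same bound gives $P\rtimes F\in\K$ and $P\rtimes b\in L^{2,1}_\bF$. Regard $G_t=G(\cdot,t)$ as an operator from $\R^{d+\ell}$ to $H_t$, and set
\[
M_P(t)=\begin{pmatrix}Q_P&S_P^\top\\S_P&R_P\end{pmatrix}(t)=M_0(t)+G_t^*\cP^tG_t,\qquad\psi_P(t)=\psi_0(t)+G_t^*\cP^t\sigma_t.
\]
Then $M_P$ is bounded and $\psi_P\in L^2_\bF$. For $z=(\xi,\upsilon)\in\R^{d+\ell}$ and a function $\theta$, define
\begin{align*}
\fh_t(\xi,\upsilon,\theta)={}&\la M_P(t)z,z\ra-\la P^{(1)}(t)\xi,\xi\ra+2\int_t^T\la(P\rtimes F)(s,t)z-P^{(2)}(s,t,t)\xi,\theta(s)\ra\dd s\\
&+\int_t^T\!\!\int_t^T\la\dot P^{(2)}(s_1,s_2,t)\theta(s_2),\theta(s_1)\ra\dd s_1\dd s_2.
\end{align*}

\begin{rem}\label{rem:dom}
For fixed $t$ this form need not be bounded in $\theta\in H_t$. Suppose, however, that $|z(s)|\le g(s)$ and $|\Theta(s,t)|\le g(s)$ with $g\in L^2$. Then the integrands in $\int\fh_t(z(t),\Theta_t)\dd t$ are dominated by functions that depend on $(z,\Theta)$ only through $g$, and whose total integral is at most $c\|g\|^2$. We use $\fh$ only in this situation.
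\end{rem}

\begin{lemm}\label{le:ito}
For every $P\in\Pi_\K$, every input and every control,
\begin{align*}
J(t_0,x;u)=\la\cP^{t_0}x,x\ra+\E\int_{t_0}^T\Bigl\{&\fh_t(z(t),\Theta_t)+\la\cP^t\sigma_t,\sigma_t\ra\\
&+2\la\psi_P,z\ra+2\int_t^T\la P\rtimes b,\Theta\ra(s,t)\dd s\Bigr\}\dd t.
\end{align*}
\end{lemm}

\begin{proof}
Let $f(s,t)=F(s,t)z(t)+b(s,t)$ and $g(s,t)=G(s,t)z(t)+\sigma(s,t)$. The function
\[
\beta(s)=\sup_t|\Theta(s,t)|+\|f(s,\cdot)\|_{L^1(t_0,s)}+\|g(s,\cdot)\|_{L^2(t_0,s)}
\]
is square integrable on $\Omega\times(t_0,T)$. Apply It\^o's formula in $t$ to $\la P^{(1)}(s)\Theta(s,t),\Theta(s,t)\ra$ on $[t_0,s]$, and to $\la P^{(2)}(s_1,s_2,t)\Theta(s_2,t),\Theta(s_1,t)\ra$ on $[t_0,s_1\wedge s_2]$. The total variations of the drift terms and the square roots of the quadratic variations are bounded by $c\beta(s)^2$ in the first case, and by $cP^\sharp(s_1,s_2)\beta(s_1)\beta(s_2)$ in the second. Both bounds are integrable, so the stochastic integrals have mean zero and Fubini's theorem applies. We get
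\begin{align*}
&\E\int_{t_0}^T\Bigl\{\la P^{(1)}X,X\ra+2\int_t^T\la P^{(2)}(s,t,t)X(t),\Theta(s,t)\ra\dd s\Bigr\}\dd t\\
&=\la\cP^{t_0}x,x\ra+\E\int_{t_0}^T\Bigl\{\la\cP^tg_t,g_t\ra+2\int_t^T\la P\rtimes f,\Theta\ra(s,t)\dd s\\
&\hspace{4cm}+\int_t^T\!\!\int_t^T\la\dot P^{(2)}(s_1,s_2,t)\Theta(s_2,t),\Theta(s_1,t)\ra\dd s_1\dd s_2\Bigr\}\dd t.
\end{align*}
Expand $f$ and $g$, and add the right side minus the left side to \eqref{cost}.
\end{proof}

\section{Reduction of the cost functional}\label{sec:reduction}

We now show that minimizing over the fluctuations of the control leaves a deterministic LQ problem for its mean. Write $\bJ(x,u)=J^0(0,x;u)$, a bounded quadratic form on $H_0\times\cU_0$. By extension by zero, $J^0(t,x;u)=\bJ(x,u)$ on $H_t\times\cU_t$.

For $x\in H_t$ and $\bar u\in U_t$, the \emph{deterministic trajectory} from $(t,x)$ is the solution $(\bar z,\bar\Theta)$ of \eqref{state} and \eqref{forward} with $G=0$ and $b=\sigma=0$. Thus $\bar z=((I-A)^{-1}(x+B\bar u),\bar u)$.

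\begin{theo}\label{th:reduction}
Suppose that $V^0$ is finite at every input. Then $V^0(t,x)=\la\cV^tx,x\ra$ for uniformly bounded self-adjoint operators $\cV^t$ on $H_t$. The weight $M(t)=M_0(t)+G_t^*\cV^tG_t$ is bounded and measurable. For $x\in H_t$ and $\bar u\in U_t$,
\begin{equation}\label{reduced}
\bar J(x,\bar u):=\int_0^T\la M\bar z,\bar z\ra\dd r=\inf\{\bJ(x,u):u\in\cU_t,\ \E u=\bar u\}.
\end{equation}
In particular, $V^0(t,x)=\inf_{U_t}\bar J(x,\cdot)$, and the mean of any open-loop optimal control of (SVC)$^0$ attains this infimum.
\end{theo}

\begin{proof}
\underline{Step 1: The value operator.} Finiteness and scaling give $\bJ(0,\cdot)\ge0$. For $\ep>0$, the minimum of $\bJ(x,u)+\ep\|u\|^2$ over $\cU_t$ is a bounded quadratic form in $x\in H_t$. It decreases to $V^0(t,x)$ as $\ep\downarrow0$. Polarization and the uniform boundedness principle yield $\cV^t$. The bound is uniform in $t$, because $V^0(0,x)\le V^0(t,x)\le\bJ(x,0)$ on $H_t$.

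\underline{Step 2: Splitting at the first chaos variable.} Every $\cF_T$-measurable square integrable random element $z$ of $L^2(0,T;\R^{d+\ell})$ has a Wiener--It\^o expansion
\[
z=z_0+\sum_{n\ge1}\int_{0<r_1<\dots<r_n<T}z_n(r_1,\dots,r_n)\dd W(r_1)\cdots\dd W(r_n),
\]
and $z\mapsto(z_n)$ is unitary. The process $z$ is adapted exactly when the functions $z_n(r_1,\dots,r_n)$ vanish on $(0,r_n)$. On comparing coefficients, the homogeneous state equation becomes
\begin{equation}\label{chaos}
\begin{aligned}
X_0&=x+Fz_0,\\
X_n(r_1,\dots,r_n)&=G_{r_n}[z_{n-1}(r_1,\dots,r_{n-1})(r_n)]+Fz_n(r_1,\dots,r_n).
\end{aligned}
\end{equation}
In particular $z_0=\bar z$ when $\E u=\bar u$.

Let $\cF^r$ be generated by the increments of $W$ after $r$. Let $z^r=(X^r,u^r)$ be the $\cF^r$-measurable process with coefficients
\[
z^r_0=z_1(r),\qquad z^r_n(r_1,\dots,r_n)=z_{n+1}(r,r_1,\dots,r_n)1_{\{r<r_1\}}.
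\]
For a.e.\ $r$ we have $u^r\in\cU_r$, and $z^r$ satisfies \eqref{chaos} with free term $G_r\bar z(r)$. Since $M_0$ is deterministic, unitarity gives
\begin{equation}\label{split}
\bJ(x,u)=\int_0^T\la M_0\bar z,\bar z\ra\dd r+\int_0^T\bJ(G_r\bar z(r),u^r)\dd r.
\end{equation}
The last integrand is at least $V^0(r,G_r\bar z(r))=\la(M-M_0)\bar z,\bar z\ra(r)$. Once $M$ is known to be measurable, this proves ``$\le$'' in \eqref{reduced}.

\underline{Step 3: Selection.} Let $y\in H_r$, $v\in\cU_r$ and $v'=\E[v|\cF^r]$. Conditioning on $\cF^r$ multiplies the coefficients of positive order by $1_{\{r_1>r\}}$. This preserves \eqref{chaos} for solutions vanishing on $(0,r)$. By orthogonality,
\[
\bJ(y,v)=\bJ(y,v')+\bJ(0,v-v')\ge\bJ(y,v').
\]
Take a dense sequence $(v_n)$ in $\cU_0$ and put $v_{n,r}=\pi_r\E[v_n|\cF^r]$, which is continuous in $r$ as an element of $\cU_0$. Then $V^0(r,y)=\inf_n\bJ(y,v_{n,r})$. Hence $M$ is measurable.

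Given $\ep>0$, let $n(r)$ be the least $n$ with
\[
\bJ(G_r\bar z(r),v_{n,r})\le V^0(r,G_r\bar z(r))+\ep.
\]
Set $u^r=v_{n(r),r}$ if $r>t$ and $n(r)\le N$, and $u^r=0$ otherwise. This family is measurable and bounded in $\cU_0$. Together with $\bar u$, it prescribes the chaos coefficients of a control $u\in\cU_t$ with mean $\bar u$. Insert $u$ into \eqref{split} and let $N\to\infty$. Both $\bJ(G_r\bar z(r),0)$ and $V^0(r,G_r\bar z(r))$ are $O(|\bar z(r)|^2)$, so the infimum in \eqref{reduced} is at most $\bar J(x,\bar u)+\ep T$.
\end{proof}

By Lemma \ref{le:maj}(d), we can write
\begin{equation}\label{QSN}
\bar J(x,u)=\la\cQ x,x\ra+2\la\cS x,u\ra+\la\cN u,u\ra,
\end{equation}
where $\cQ$ and $\cN$ are self-adjoint and each of $\cQ,\cS,\cN$ is a bounded multiplication plus a kernel in $\K$. The multiplication part of $\cN$ is the lower right block of $M$.

\section{Optimal strategies and regular solutions}\label{sec:main}

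Put $L_P(s,t)=(P\rtimes B)(s,t)^\top$. In our notation the Riccati--Volterra equation of \cite{HW2} is
\begin{equation}\label{riccati}
\begin{cases}
P^{(1)}(t)=Q_P(t)-S_P(t)^\top R_P(t)^\dagger S_P(t),\\
P^{(2)}(s,t,t)=(P\rtimes A)(s,t)-L_P(s,t)^\top R_P(t)^\dagger S_P(t),&t<s,\\
\dot P^{(2)}(s_1,s_2,t)=L_P(s_1,t)^\top R_P(t)^\dagger L_P(s_2,t),&t<s_1\wedge s_2.
\end{cases}
\end{equation}

\begin{defi}
A pair $P\in\Pi_\K$ is \emph{regular} if $R_P(t)\ge0$, the ranges of $S_P(t)$ and $L_P(s,t)$ lie in $\Ran R_P(t)$ a.e., and
\[
\check\Xi(t)=-R_P(t)^\dagger S_P(t),\qquad\check\Gamma(s,t)=-R_P(t)^\dagger L_P(s,t)
\]
belong to $L^\infty$ and $\K$, respectively. It is \emph{strongly regular} if $R_P\ge\lambda I$ a.e.\ for some $\lambda>0$.
\end{defi}

Strongly regular pairs are regular. For a regular $P$, let $\kappa$ and $\mathfrak l$ be given by Lemma \ref{le:dual} with
\[
(\Xi,\Gamma,\chi,\psi)=(\check\Xi,\check\Gamma,P\rtimes b,\psi_P).
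\]
Our open-loop criterion is the following domination condition.
\begin{itemize}
\item[(D)] There is a majorant $\gamma$ such that, at every input $(t,x)$, Problem (SVC)$^0$ has an open-loop optimal control $u$ with $|\E u|\le\gamma|x|$ a.e.
\end{itemize}

\begin{theo}\label{th:main}
Under Assumption \ref{as}, equation \eqref{riccati} has a regular solution $P\in\Pi_\K$ if and only if (D) holds. This solution is unique, and $V^0(t,x)=\la\cP^tx,x\ra$. Furthermore, the following statements are equivalent.
\begin{itemize}
\item[(i)] Problem (SVC) has a causal feedback optimal strategy.
\item[(ii)] Equation \eqref{riccati} has a regular solution, $\kappa(t)\in\Ran R_P(t)$ a.e., a.s., and $R_P^\dagger\kappa\in\cU_0$.
\item[(iii)] Condition (D) holds, and Problem (SVC) has an open-loop optimal control at $(0,0)$.
\end{itemize}
When they hold, a strategy $(\Xi,\Gamma,v)$ is optimal if and only if
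\begin{equation}\label{optimal}
R_P(t)(\Xi-\check\Xi)(t)=0,\qquad R_P(t)(\Gamma-\check\Gamma)(s,t)=0,\qquad R_P(t)v(t)+\kappa(t)=0
\end{equation}
a.e., a.s., and the value is
\begin{equation}\label{value}
V(t_0,x)=\la\cP^{t_0}x,x\ra+2\mathfrak l(t_0,x)+\E\int_{t_0}^T\{\la\cP^t\sigma_t,\sigma_t\ra-\la R_P^\dagger\kappa,\kappa\ra\}\dd t.
\end{equation}
\end{theo}

For $\K=\K_{\rm HS}$, the equivalence of (i) and (ii), together with \eqref{optimal} and \eqref{value}, is \cite[Theorem 5.3]{HW2}. We need three lemmas. The first produces the candidate $P$.

\begin{lemm}\label{le:kernel}
Under (D), there is $P\in\Pi_\K$ with $\cP^t=\cV^t$ for all $t$.
\end{lemm}

\begin{proof}
By Theorem \ref{th:reduction}, for $x\in H_t$ we can choose a minimizer $u^t_x$ of $\bar J(x,\cdot)$ on $U_t$ with $|u^t_x|\le\gamma|x|$. The form $\bar J(y,u)-\la\cV^ty,y\ra$ is nonnegative on $H_t\times U_t$ and vanishes at $(x,u^t_x)$. Its gradient vanishes there, that is,
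\begin{equation}\label{foc}
\pi_t(\cS x+\cN u^t_x)=0,\qquad\cV^tx=\pi_t(\cQ x+\cS^*u^t_x).
\end{equation}
After enlarging $\gamma=cI+h$, we may assume that $|\cV^tx|$ and $|\cS x+\cN u^t_x|$ are also at most $\gamma|x|$ on $(0,T)$. By Lemma \ref{le:maj}(b), $\cV^t=p_t+K_t$ with $|p_t|\le c$ and $|K_t|\le h$. Uniqueness of this representation gives $p_t=p_t^\top$ and $K_t=K_t^*$.

Let $t<t'$ and $x,y\in H_{t'}$, and put $g=\cS y+\cN u^{t'}_y$. By \eqref{foc}, both $g$ and $\cN(u^t_x-u^{t'}_x)$ vanish on $(t',T)$. Therefore
\[
\la(\cV^t-\cV^{t'})x,y\ra=\la u^t_x-u^{t'}_x,\cS y\ra=\la u^t_x-u^{t'}_x,g\ra=\int_t^{t'}\la u^t_x,g\ra\dd r.
\]
On $(t,t')$ we have $x=y=0$, so $|u^t_x|\le h|x|$ and $|g|\le h|y|$ there. Since $y$ is arbitrary, Lemma \ref{le:maj}(a) shows that $p_t=p_{t'}$ on $(t',T)$ and
\begin{equation}\label{increment}
|K_t-K_{t'}|(s_1,s_2)\le\int_t^{t'}h(r,s_1)h(r,s_2)\dd r\qquad\text{for a.e. }s_1,s_2>t'.
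\end{equation}

Set $P^{(1)}=p_0$, and $P^{(2)}(s_1,s_2,t)=K_t(s_1,s_2)$ for rational $t<s_1\wedge s_2$. By \eqref{increment}, for a.e.\ $(s_1,s_2)$ this extends to an absolutely continuous function on $[0,s_1\wedge s_2]$, and $P^\sharp\le h+h^*h\in\K$. Another application of \eqref{increment} identifies $P^{(2)}(\cdot,\cdot,t)$ with $K_t$ for irrational $t$.
\end{proof}

The second lemma freezes the forward state by restarting the system frequently.

\begin{lemm}\label{le:freeze}
Let $x\in H_0$, $g\in L^2(0,T)$ and $t^n_i=iT/n$. For $0\le i<n$, choose a control in $U_{t^n_i}$ whose modulus is at most $g$. For $t\in[t^n_i,t^n_{i+1})$, let $(X^n(t),u^n(t),\Theta^n_t)$ be the value at time $t$ of the corresponding deterministic trajectory from $(t^n_i,\pi_{t^n_i}x)$.

Then $|X^n(s)|$ and $|\Theta^n(s,t)|$ are bounded by one square integrable function of $s$. For a.e.\ $s$, we have $X^n(s)\to x(s)$ and $\Theta^n(s,t)\to x(s)$ for all $t\le s$.
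\end{lemm}

\begin{proof}
By Lemma \ref{le:maj}(d), all these trajectories satisfy $|\bar z|\le g_1$ for one $g_1\in L^2$. Hence
\[
|\Theta^n(s,t)-x(s)|\le\int_{(t-T/n)^+}^t|F(s,r)|g_1(r)\dd r\le(|F|g_1)(s).
\]
The right side is in $L^2$, and the middle term tends to zero wherever the right side is finite. Finally, $X^n(s)=\Theta^n(s,s)$.
\end{proof}

Next we complete the square. Let $P$ be regular, but not necessarily a solution. Let $\Delta^{(1)},\Delta^{(2)}$ be the right side minus the left side in the first two lines of \eqref{riccati}, and let $\Delta^{(3)}$ be the left side minus the right side in the third. The range conditions give
\begin{equation}\label{square}
\fh_t(\xi,\upsilon,\theta)=\la R_P(t)w,w\ra+\mathfrak r_t(\xi,\theta),\qquad w=\upsilon-\check\Xi(t)\xi-\int_t^T\check\Gamma(s,t)\theta(s)\dd s,
\end{equation}
where
\begin{align*}
\mathfrak r_t(\xi,\theta)={}&\la\Delta^{(1)}(t)\xi,\xi\ra+2\int_t^T\la\Delta^{(2)}(s,t)\xi,\theta(s)\ra\dd s\\
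&+\int_t^T\!\!\int_t^T\la\Delta^{(3)}(s_1,s_2,t)\theta(s_2),\theta(s_1)\ra\dd s_1\dd s_2.
\end{align*}
Here $\Delta^{(1)}$ is bounded, and the kernels $\Delta^{(2)}$ and $\int|\Delta^{(3)}|\dd t$ belong to $\K$.

\begin{lemm}\label{le:solves}
Under (D), the pair $P$ of Lemma \ref{le:kernel} is a regular solution of \eqref{riccati}.
\end{lemm}

\begin{proof}
\underline{Step 1: The sign of $\fh$ along trajectories.} We have $M_P=M$. Apply Lemma \ref{le:ito} to the homogeneous problem with $G=0$ and weight $M$; the form $\fh$ is unchanged. Along a deterministic trajectory from $(t,x)$ we get
\[
\int_t^T\fh_r(\bar z(r),\bar\Theta_r)\dd r=\bar J(x,\bar u)-V^0(t,x)\ge0,
\]
with equality for a minimizer. After a time $t'>t$, the trajectory is the one starting from $(t',\bar\Theta_{t'})$. Replacing the control after $t'$ by a minimizer for that input shows that the integral over $(t,t')$ is nonnegative. The same argument applies from any later starting time. Hence $\fh_r\ge0$ a.e.\ along every deterministic trajectory, and $\fh_r=0$ a.e.\ along minimizing ones.

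\underline{Step 2: Frozen states.} In the setting of Lemma \ref{le:freeze}, Remark \ref{rem:dom} and dominated convergence give
\begin{equation}\label{frozen}
\int_0^T|\fh_t(X^n(t),u^n(t),\Theta^n_t)-\fh_t(x(t),u^n(t),x)|\dd t\longrightarrow0.
\end{equation}
First use the restrictions of one control $u\in U_0$. Then $\fh_t(x(t),u(t),x)\ge0$ a.e. Thus the bounded quadratic form
\[
\mathfrak H(x,u)=\int_0^T\fh_t(x(t),u(t),x)\dd t
\]
is nonnegative, hence weakly lower semicontinuous. The case $x=0$ gives $R_P\ge0$.

Next use the minimizers provided by (D), which are bounded by $g=\gamma|x|$. By Step 1 and \eqref{frozen}, $\mathfrak H(x,u^n)\to0$. A weak limit point $u_x$ of $(u^n)$ therefore satisfies $|u_x|\le\gamma|x|$ and $\fh_t(x(t),u_x(t),x)=0$ a.e.

\underline{Step 3: Regularity.} Since $u_x$ minimizes $\mathfrak H(x,\cdot)$,
\begin{equation}\label{stationary}
R_P(t)u_x(t)+S_P(t)x(t)+\int_t^TL_P(s,t)x(s)\dd s=0\quad\text{a.e.}
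\end{equation}
Multiply by $I-R_PR_P^\dagger$ and apply Lemma \ref{le:maj}(a) with the zero majorant. This gives the range conditions. Multiplying by $R_P^\dagger$ instead gives
\[
\Bigl|\check\Xi(t)x(t)+\int_t^T\check\Gamma(s,t)x(s)\dd s\Bigr|\le|u_x(t)|\le(\gamma|x|)(t).
\]
As $\check\Gamma(\cdot,t)\in L^1$ for a.e.\ $t$, the same lemma shows that $\check\Xi$ is bounded and $\check\Gamma\in\K$.

\underline{Step 4: The equation.} Take $(\xi,\upsilon,\theta)=(x(t),u_x(t),x)$ in \eqref{square}. By \eqref{stationary} we have $R_Pw=0$, so $\mathfrak r_t(x(t),x)=0$ a.e. For $x\in H_{t_0}$, the integral of this function over $(t_0,T)$ is the quadratic form of a self-adjoint operator. Its multiplication part is $\Delta^{(1)}$, and its kernel is
\[
\Delta^{(2)}(s_1,s_2)+\int_{t_0}^{s_2}\Delta^{(3)}(s_1,s_2,t)\dd t\qquad\text{for }s_1>s_2>t_0.
\]
By polarization and Lemma \ref{le:maj}(a), both vanish a.e. Using rational $t_0$ and continuity, we see that for a.e.\ $(s_1,s_2)$ the last expression vanishes for all $t_0\le s_2$. Hence $\Delta^{(1)}$, $\Delta^{(2)}$ and $\Delta^{(3)}$ are zero.
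\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\underline{Verification.} Let $P$ be a regular solution, and define $w$ by \eqref{w} with $(\check\Xi,\check\Gamma)$. Lemma \ref{le:ito}, formula \eqref{square} and Lemma \ref{le:dual} give
\begin{equation}\label{complete}
J(t_0,x;u)=\la\cP^{t_0}x,x\ra+2\mathfrak l(t_0,x)+\E\int_{t_0}^T\{\la\cP^t\sigma_t,\sigma_t\ra+\la R_Pw,w\ra+2\la\kappa,w\ra\}\dd t.
\end{equation}
Since $R_P\ge0$ and $u\mapsto w$ is a bijection,
\begin{equation}\label{iff}
u\text{ is optimal at }(t_0,x)\quad\Longleftrightarrow\quad R_Pw+\kappa=0\text{ on }(t_0,T).
\end{equation}
So every strategy satisfying \eqref{optimal} is optimal. Under (ii), $(\check\Xi,\check\Gamma,-R_P^\dagger\kappa)$ is such a strategy. This proves (ii)$\Rightarrow$(i) and \eqref{value}.

In the homogeneous case $\kappa=0$ and $\mathfrak l=0$. Thus $(\check\Xi,\check\Gamma,0)$ is optimal for (SVC)$^0$, and $V^0(t,x)=\la\cP^tx,x\ra$. By Lemma \ref{le:maj}(a), this identity determines $P$.

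\underline{(i)$\Rightarrow$(iii).} Let $(\Xi,\Gamma,v)$ be optimal. Only (D) needs proof. The cost $J(t_0,x;u)$ differs from $\bJ(x,u)$ by an affine function of $(x,u)$, so $\bJ(0,\cdot)\ge0$. Subtract the first order conditions at $(t_0,x)$ and $(t_0,0)$. It follows that the difference of the two outcomes is optimal for (SVC)$^0$ at $(t_0,x)$. This difference is the homogeneous outcome of $(\Xi,\Gamma,0)$.

The mean $\bar z$ of the corresponding state and control solves $\bar z=\pi_{t_0}\Lambda x+K\bar z$. Here $x$ is regarded as the function $(s,t)\mapsto x(s)$, and $K\in\K$ is the Volterra kernel
\[
K(t,r)=\begin{pmatrix}F(t,r)\\\Xi(t)F(t,r)+\int_t^T\Gamma(s,t)F(s,r)\dd s\end{pmatrix},\qquad r<t,
\]
as in \cite[Lemma A.2]{HW2}. Lemma \ref{le:maj}(d) gives $|\bar z|\le\gamma|x|$ with $\gamma$ independent of the input, which proves (D).

Applied to (SVC)$^0$, this shows that regular solvability implies (D). The converse is Lemma \ref{le:solves}.

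\underline{(iii)$\Rightarrow$(ii).} A regular solution exists by Lemma \ref{le:solves}. By \eqref{iff} at $(0,0)$, we have $\kappa=-R_Pw$ for some $w\in\cU_0$. Thus $\kappa\in\Ran R_P$ and $|R_P^\dagger\kappa|\le|w|$.

\underline{Necessity of \eqref{optimal}.} Let $(\Xi,\Gamma,v)$ be optimal. We have seen that $(\Xi,\Gamma,0)$ is optimal for (SVC)$^0$, and that the means of its solutions are deterministic trajectories with $|\bar z|\le\gamma|x|$. Taking expectations in the homogeneous form of \eqref{iff} gives
\[
R_P(t)\Bigl\{(\Xi-\check\Xi)(t)\bar X(t)+\int_t^T(\Gamma-\check\Gamma)(s,t)\bar\Theta(s,t)\dd s\Bigr\}=0
\]
along each of them. By Lemma \ref{le:freeze}, the same identity holds with $x(t)$ and $x(s)$ in place of $\bar X(t)$ and $\bar\Theta(s,t)$, for every $x\in H_0$. Lemma \ref{le:maj}(a) yields the first two equations in \eqref{optimal}. The third then follows from \eqref{iff}.
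\end{proof}

\begin{rem}
The bound in (D) cannot be omitted. Take $T=2$, $d=\ell=1$, $Q=1$, $B=1_{(1,2)\times(0,1)}$, and all other data zero. Since $B$ has rank one, every input has an open-loop optimal control. The only solution of \eqref{riccati} is $P=(1,0)$. It is not regular, because $R_P=0$ and $L_P=B$.
\end{rem}

\section{Strongly regular solutions and uniform convexity}\label{sec:strong}

The cost is \emph{uniformly convex} if, for some $\lambda>0$, we have $\bJ(0,u)\ge\lambda\|u\|^2$ on $\cU_0$. The case $\K=\K_{\rm HS}$ of the next equivalence is \cite[Theorem 6.5]{HW2}.

\begin{theo}\label{th:strong}
Under Assumption \ref{as}, the cost is uniformly convex if and only if \eqref{riccati} has a strongly regular solution $P\in\Pi_\K$. In that case, $(\check\Xi,\check\Gamma,-R_P^{-1}\kappa)$ is the unique causal feedback optimal strategy.
\end{theo}

\begin{proof}
Let $P$ be a strongly regular solution. By \eqref{complete}, $\bJ(0,u)\ge\lambda\|w\|^2$. Here $u\mapsto w$ is a linear homeomorphism, so the cost is uniformly convex. The claim about the strategy follows from Theorem \ref{th:main}.

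Conversely, assume uniform convexity with constant $\lambda$. Then (SVC)$^0$ has an open-loop optimal control at every input, and Theorem \ref{th:reduction} applies. Since $\|u\|\ge\|\E u\|$, formulas \eqref{reduced} and \eqref{QSN} give $\cN\ge\lambda I$.

Write $\cN=m+N$ with $N\in\K$, and let $r_n$ be the Rademacher functions on $(0,T)$. For $f\in U_0$ the sequence $r_nf$ tends weakly to zero, and $N$ is compact. Therefore
\[
\la mf,f\ra=\lim_n\la\cN(r_nf),r_nf\ra\ge\lambda\|f\|^2,
\]
so $m\ge\lambda I$ a.e. The mean of the optimal control at $(t,x)$ is $-\cN_t^{-1}\pi_t\cS x$, and $\|\cN_t^{-1}\|\le1/\lambda$. Lemma \ref{le:maj}(c) now gives (D). By Theorem \ref{th:main} there is a regular solution with $\cP^t=\cV^t$. For it, $R_P=m\ge\lambda I$.
\end{proof}

\begin{cor}\label{cor:frac}
Let $C,D,M_0,b,\sigma,\psi_0$ be as in Assumption \ref{as}, and let the cost be uniformly convex. This is the case if $R\ge\lambda I$ for some $\lambda>0$ and $Q-S^\top R^{-1}S\ge0$.
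\begin{itemize}
\item[(a)] If $|F(s,t)|\le k(s-t)$ with $k\in L^1(0,T)$, then there is a unique optimal strategy with $\Gamma\in\Kc$. It satisfies $|\Gamma(s,t)|\le k'(s-t)$ for some $k'\in L^1(0,T)$.
\item[(b)] If $k(r)=cr^{\alpha-1}$ with $0<\alpha<1$, one can take $k'(r)=c'r^{\alpha-1}$.
\end{itemize}
\end{cor}

\begin{proof}
Apply Theorem \ref{th:strong} with $\K_{\rm conv}$ or $\K_\alpha$ for existence, and with $\Kc$ for uniqueness. Under the stated sign conditions, $\bJ(0,u)\ge\lambda\|u+R^{-1}SX\|^2$. Uniform convexity follows because \eqref{w} is a homeomorphism.
\end{proof}

\begin{rem}\label{rem:frac}
The exponent in (b) is exact. Take $d=\ell=1$, $Q=R=1$, $B(s,t)=(s-t)^{\alpha-1}$, and all other data zero. Then $P^{(1)}=1$ and
\[
|\check\Gamma+B|(s,t)\le c\int_t^T|s-r|^{\alpha-1}(r-t)^{\alpha-1}\dd r=o\bigl((s-t)^{\alpha-1}\bigr)
\]
uniformly as $s-t\to0$. For $\alpha\le1/2$, therefore, no optimal strategy has a square integrable gain. The class of strategies in \cite{HW2} has to be enlarged together with the class of kernels.
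\end{rem}

\section{Sharpness of the compactness assumption}\label{sec:counter}

The proofs above use the compactness of $|F|$, and not only that of $F$. The next result shows that the theorems depend on this distinction. It does not say that compactness of $|F|$ is necessary in each individual problem.

\begin{theo}\label{th:counter}
Let $T=2$, $d=\ell=1$ and $Q=R=1$, and let all other data except $B$ vanish. There are a Volterra kernel $B$ and a bounded function $x^*$ supported in $(1,2)$ such that $B$ is compact on $L^2(0,2)$, $|B|$ is bounded on $L^2(0,2)$, and the following hold.
\begin{itemize}
\item[(a)] The function $t\mapsto V^0(t,x^*)$ is not absolutely continuous on $[0,1]$. Hence $V^0$ is not represented by any pair $P$ as in Definition \ref{def:Pi}, even if $P^\sharp$ is only required to be integrable.
\item[(b)] Consider any feedback law $u(t)=\varphi(t,X(t),\Theta_t)$, linear or not. If it is satisfied by the optimal control at $(t_0,x^*)$ for every $t_0\in[0,1]$, then at $(0,x^*)$ it is also satisfied by the control $u=0$, which is not optimal.
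\end{itemize}
Thus the cost is uniformly convex, but no feedback law has the optimal control as its only closed-loop solution at every input.
\end{theo}

\begin{proof}
Take $\sI,\sP,\Delta_1,\Delta_2$ from Lemma \ref{le:idem}, and choose $e\in\ell^2(\sI)$ with $\sP^*e\ne0$. Define $\sB:\ell^2(\sI)\to\R\oplus\ell^2(\N)$ by
\[
\sB c=\bigl(\la e,\sP c\ra,\ \Delta_1\sP c-\Delta_2(I-\sP)c\bigr).
\]
This matrix is compact, and its entrywise modulus is bounded. For $c_1=\sP c$ and $c_2=c-c_1$,
\begin{equation}\label{orth}
\la\sB c_1,\sB c_2\ra=-\la(\sP-\sP^*)c_1,c_2\ra=-\la c_1,c_2\ra,\qquad\la(1,0),\sB c_2\ra=0.
\end{equation}

Choose $l_q>0$, $q\in\sI$, with sum one. Put $\alpha_q=\sum_{p\prec q}l_p$ and $I_q=(\alpha_q,\alpha_q+l_q)$. These intervals are disjoint, are ordered like $\sI$, and cover almost all of $(0,1)$. Let $\iota$ be the isometry sending the basis of $\ell^2(\sI)$ to their normalized indicators. Let $\jmath$ send the basis of $\R\oplus\ell^2(\N)$ to the normalized indicators of disjoint intervals in $(1,2)$. Set
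\[
B=\jmath\sB\iota^*,\qquad x^*=\jmath(1,0),\qquad\cO=\iota\sP\iota^*.
\]
Then $B$ is a compact operator with a kernel supported in $(1,2)\times(0,1)$, and $|B|=\jmath|\sB|\iota^*$ is bounded.

For $t_0\le1$ we have $J^0(t_0,x^*;u)=\E f(u)$, where $f(u)=\|u\|^2+\|x^*+Bu\|^2$. The optimal control is unique, and it is deterministic by Jensen's inequality. From \eqref{orth},
\[
f(u)\ge f(\cO u)+\|u-\cO u\|^2.
\]
If $u$ vanishes on $(0,\alpha_q)$, then $\cO u$ vanishes on $(0,\alpha_q+l_q)$, because $\sP$ is strictly triangular. So the optimal control at $(\alpha_q,x^*)$ satisfies $u=\cO u$, and it vanishes on $I_q$.

It follows that $V^0(\cdot,x^*)$ is constant on each $I_q$, and so has derivative zero a.e.\ in $(0,1)$. On the other hand $V^0(1,x^*)=1$, while $V^0(0,x^*)<f(0)=1$ because $B^*x^*=\iota\sP^*e\ne0$. Hence $V^0(\cdot,x^*)$ is not absolutely continuous. If $P^\sharp$ is integrable, then $t\mapsto\la\cP^tx^*,x^*\ra$ is absolutely continuous on $[0,1]$ by Fubini's theorem. This proves (a).

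Along the optimal trajectory from $(\alpha_q,x^*)$ we have $u(t)=0$, $X(t)=x^*(t)$ and $\Theta_t=\pi_tx^*$ for $t\in I_q$. The same holds on $(1,2)$ along the optimal trajectory from $(1,x^*)$. Under the hypothesis of (b), therefore, $\varphi(t,x^*(t),\pi_tx^*)=0$ for a.e.\ $t\in(0,2)$. This says that $u=0$ solves the closed-loop system at $(0,x^*)$. It is not optimal, since $f(0)>V^0(0,x^*)$.
\end{proof}

\appendix
\section{Appendix: A strictly triangular idempotent}

For a matrix or a kernel, let $\|\cdot\|_{\mathrm a}$ be the operator norm of its modulus. We call it \emph{absolutely bounded} if this norm is finite. Hilbert--Schmidt matrices are absolutely bounded, and $\|\cdot\|_{\mathrm a}$ is submultiplicative.

Nonzero triangular idempotents with zero diagonal are due to Larson \cite{La}; see also \cite{Da}. We need one with additional entrywise bounds. The slow rotation below is modeled on the approximate units used in the similarity theory of nests \cite{An,Da}.

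\begin{lemm}\label{le:idem}
There are a countable totally ordered set $(\sI,\prec)$, an absolutely bounded matrix $\sP$ on $\ell^2(\sI)$, and compact, absolutely bounded matrices $\Delta_1,\Delta_2:\ell^2(\sI)\to\ell^2(\N)$ such that
\[
\sP^2=\sP\ne0,\qquad\sP_{pq}=0\ \text{ for }p\preceq q,\qquad\sP-\sP^*=\Delta_2^*\Delta_1.
\]
\end{lemm}

\begin{proof}
\underline{Step 1: Delayed averages.} Given integers $0<m_1<m_2<\cdots$, call the dyadic subintervals of $(0,1)$ of length $2^{-m_k}$ the cells of level $k$. On $L^2(0,1)$, let $\sE_k$ be averaging over these cells, with $\sE_0=0$. Let $\sV_k$ be $\sE_k$ followed by the right shift by $2^{-m_k}$, the last cell being discarded. Put $\sD_k=\sE_k-\sE_{k-1}$ and $\sY_k=\sD_k\sV_k\sD_k$. Then
\[
\|\sE_k\|_{\mathrm a}\le1,\qquad\|\sD_k\|_{\mathrm a}\le2,\qquad\|\sY_k\|_{\mathrm a}\le4,\qquad\|\sY_k\|\le1,
\]
and
\begin{equation}\label{error}
\sV_k-\sE_{k-1}-\sY_k=(\sV_k-I)\sE_{k-1}+\sE_{k-1}(\sV_k-I)\sD_k.
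\end{equation}
As $m_k\to\infty$, both $\sV_k$ and $\sV_k^*$ tend strongly to $I$, and $\sE_{k-1}$ has finite rank. We can therefore choose the $m_k$ successively so that \eqref{error} has Hilbert--Schmidt norm at most $2^{-k}$.

\underline{Step 2: The idempotent.} Let $N$ be a large integer. Split $\N=\{1,2,\dots\}$ into consecutive blocks $\sJ_1,\sJ_2,\dots$, where $\sJ_j$ has $jN$ elements. For $k=\min\sJ_j+i\in\sJ_j$, define vectors in $\ell^2(\N)$ by
\[
\theta(k)=\cos\Bigl(\frac{\pi i}{2jN}\Bigr)e_j+\sin\Bigl(\frac{\pi i}{2jN}\Bigr)e_{j+1},\qquad\delta(k)=\theta(k)-\theta(k+1),
\]
and put $w_k=2/(jN)$. Then $\|\delta(k)\|\le w_k$ and $\sum_{k\in\sJ_j}w_k=2$.

Let $a_j=\sum_k\delta_j(k)\sV_k$, a sum over $k\le\max\sJ_j$. Let
\[
\mathcal H=\bigoplus_j\Ran\sE_{\max\sJ_j}\subset\ell^2(\N)\otimes L^2(0,1).
\]
For $k\in\sJ_j$, let $\hat\sD_k$ be the orthogonal projection of $\mathcal H$ onto $\operatorname{span}(e_j,e_{j+1})\otimes\Ran\sD_k$. These projections are mutually orthogonal and have finite rank.

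Define $\Phi:L^2(0,1)\to\mathcal H$ and $\Psi:\mathcal H\to L^2(0,1)$ by $\Phi f=(a_jf)_j$ and $\Psi(g_j)_j=\sum_ja_jg_j$. Summation by parts gives $\sum_k\delta_j(k)\sE_{k-1}=\sum_k\theta_j(k+1)\sD_k$. By \eqref{error}, therefore,
\begin{align*}
\Phi&=\sum_k\Phi_k+\sR_1,&\Phi_k&=\theta(k+1)\otimes\sD_k+\delta(k)\otimes\sY_k,\\
\Psi&=\sum_k\Psi_k+\sR_2,&\Psi_k&=\theta(k+1)^\top\otimes\sD_k+\delta(k)^\top\otimes\sY_k,
\end{align*}
where $\sR_1,\sR_2$ have Hilbert--Schmidt norm at most $2/N$. The sums are orthogonal, since $\Phi_k=\hat\sD_k\Phi_k\sD_k$ and $\Psi_k=\sD_k\Psi_k\hat\sD_k$. Hence $\Phi$ and $\Psi^*$ are bounded and lie within $4/N$ of the isometry $\sU=\sum_k\theta(k+1)\otimes\sD_k$.

Put $\sG=\Psi\Phi=\sum_ja_j^2$ and $\sG_k=\Psi_k\Phi_k$. For large $N$,
\[
\|\sG-I\|\le\tfrac12,\qquad\|\sG_k-\sD_k\|_{\mathrm a}\le8w_k+16w_k^2\le\tfrac12.
\]
Then $\sP=\Phi\sG^{-1}\Psi$ is idempotent, and it is nonzero because $\sP\Phi=\Phi$.

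\underline{Step 3: Triangularity.} Let $\sI$ be the set of pairs $q$ consisting of an index $j$ and a cell of level $\max\sJ_j$. The normalized indicators $\chi_q$ of these cells identify $\mathcal H$ with $\ell^2(\sI)$. In this basis, the norm $\|\cdot\|_{\mathrm a}$ of a block equals that of its kernel on $(0,1)^2$. Let $\tau(q)$ be the left endpoint of the cell, and order $\sI$ lexicographically by $(\tau(q),j)$.

Let $p$ and $q$ have indices $i$ and $j$. The function $a_j\chi_q$ is supported in $(\tau(q),1)$, and $a_i^*\chi_p$ is supported in $(0,\tau(p))$. The operator $\sG$ leaves every $L^2(t,1)$ invariant, and so does $\sG^{-1}$, by the Neumann series. Thus $\sP_{pq}=\la\sG^{-1}a_j\chi_q,a_i^*\chi_p\ra=0$ whenever $\tau(p)\le\tau(q)$.

\underline{Step 4: Entrywise bounds.} The operator $\sG$ differs from $\bigoplus_k\sG_k$ by a Hilbert--Schmidt operator, and so the same is true of their inverses. Consequently
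\[
\sP=\sU\sU^*+\sum_k\sZ_k+\sR_3,\qquad\sZ_k=\Phi_k\sG_k^{-1}\Psi_k-\theta(k+1)\theta(k+1)^\top\otimes\sD_k,
\]
where $\sR_3$ is Hilbert--Schmidt and $\sG_k$ is inverted on $\Ran\sD_k$. We have $\sZ_k=\hat\sD_k\sZ_k\hat\sD_k$. The Neumann series for $\sG_k^{-1}$ gives $\|\sZ_k\|_{\mathrm a}\le cw_k$.

The $(i,j)$ block of $\sU\sU^*$ vanishes for $|i-j|>1$. It equals $\sum_k(c_k-c_{k+1})\sE_k$ with $c_k=\theta_i(k+1)\theta_j(k+1)$, and $(c_k)$ has total variation at most $4$. So $\sU\sU^*$ is absolutely bounded.

Define $\sM:\mathcal H\to\bigoplus_k\mathcal H$ by $\sM g=(\sqrt{w_k}\,\hat\sD_kg)_k$. It is compact, because $\sM^*\sM=\sum_kw_k\hat\sD_k$ and $w_k\to0$. It is also absolutely bounded:
\[
\bigl\||\sM|g\bigr\|^2\le4\sum_j\sum_{k\in\sJ_j}w_k(\|g_j\|^2+\|g_{j+1}\|^2)\le16\|g\|^2.
\]
The matrix $\sZ=\bigoplus_kw_k^{-1}\sZ_k$ is absolutely bounded, and $\sum_k\sZ_k=\sM^*\sZ\sM$. Hence $\sP$ is absolutely bounded, and
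\[
\sP-\sP^*=\sM^*(\sZ-\sZ^*)\sM+\sR_3-\sR_3^*.
\]
A convergent series of positive terms stays convergent after multiplication by suitable factors tending to infinity. Applied to the squared row norms, this gives $\sR_3-\sR_3^*=\sM_0\sR_4$, with $\sM_0$ compact and diagonal and $\sR_4$ Hilbert--Schmidt. Finally, take
\[
\Delta_1g=\bigl((\sZ-\sZ^*)\sM g,\ \sR_4g\bigr),\qquad\Delta_2g=(\sM g,\ \sM_0g),
\]
and enumerate the basis of their common target space by $\N$.
\end{proof}

\end{document}
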